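\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\TR}{\mathbb{TR}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\supp}{supp}

\title{The Multiple Exchange Property for Oriented Matroids\\
and Matroids over Stringent Hyperfields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiple exchange properties of matroids, valuated matroids and
M$^{\natural}$-concave functions reflect the supports and the orders of
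magnitude of the terms in Sylvester's determinant identity.
This paper shows that the signs can be retained as well.
In an oriented matroid, any subset of a base can be exchanged with a subset of
another base so that the product of the two orientations is preserved.
In an oriented valuated matroid this can be done without decreasing the sum of
the two values.
More generally, the relations of Sylvester and of Garnir hold for all matroids,
and all quotient pairs of matroids, over a stringent hyperfield.
The proof combines valuated matroid intersection with a degree computation on
spheres of covectors.
Two examples delimit the result: Sylvester's relation fails over the triangle
hyperfield, and another quadratic determinant identity fails for an ordinary
matroid.
\end{abstract}

\section{Introduction}
\label{SCintro}

Let $x=(x_1,\ldots,x_r)$ and $y=(y_1,\ldots,y_r)$ be lists of vectors in an
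$r$-dimensional space, and fix $k\le r$. Sylvester's identity
\cite[Section 8.1]{Ful97} states that
\begin{equation}\label{sylvester}
 \det(x)\det(y)=\sum_{|J|=k}\det(x^J)\det(y^J),
\end{equation}
where $x^J$ and $y^J$ arise by interchanging $x_1,\ldots,x_k$, in order, with
the entries of $y$ in the positions $J$.
If the left-hand side is nonzero, so is some term on the right.
Brylawski \cite{Bry73}, Greene \cite{Gre73} and Woodall \cite{Woo74} proved
that this conclusion holds in every matroid. It is known as the multiple
exchange property; see \cite{Kun86} for its place among the exchange properties
suggested by determinants.

Over a valued field, some term on the right of \eqref{sylvester} is at least as
large as the left-hand side. Murota \cite{Mur18} proved the corresponding
inequality for all valuated matroids and M$^{\natural}$-concave functions, and
strengthened it in \cite{Mur17} by bounding the size of the exchanged set.
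More recently, Oki and Schwarcz \cite{OS25} obtained a two-sided exchange
theorem for matroids, and derived further exchange properties of representable
matroids from other quadratic identities.

Over the real numbers, some term on the right of \eqref{sylvester} has the
\emph{same sign} as the left-hand side. For $k=1$ this is the chirotope axiom
of oriented matroids \cite{BLSWZ}. For $k\ge2$ the usual proofs do not give it,
since matroid intersection supplies an exchangeable set without any control
of its sign. The same question arises for the matroids over hyperfields of
Baker and Bowler \cite{BB19}, which are defined by the case $k=1$ alone.
We are not aware of an earlier answer for oriented matroids that are not
realizable.

In this paper we prove that \eqref{sylvester} holds, for every $k$, for all
matroids over stringent hyperfields. This class comprises ordinary, valuated,
oriented and oriented valuated matroids, among others. We obtain the same
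result for the Garnir relations, which underlie the straightening law, and
for pairs consisting of a matroid and a quotient of it.
Section~\ref{SCresult} states the results.
Section~\ref{SCproof} reduces them, by a duality argument in the spirit of
\cite{Mur17}, to a proposition on two chains of quotients.
The case of signs, which is the main new step, is settled by a topological
argument in Section~\ref{SCsign}.
Section~\ref{SClimit} gives two counterexamples to further extensions.

\section{Results}
\label{SCresult}

All hyperfields in this paper are commutative. A formal sum $h_1+\cdots+h_n$ of
elements of a hyperfield $H$ is called \emph{null} if
$0\in h_1\boxplus\cdots\boxplus h_n$. In a field this has the usual meaning.
In the Krasner hyperfield $\KK=\{0,1\}$, a sum is null unless it has exactly
one nonzero term. In the sign hyperfield $\Sg=\{0,1,-1\}$, a sum is null if all
its terms vanish or both signs occur.

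A hyperfield $H$ is \emph{stringent} if $a\boxplus b$ is a singleton whenever
$a\ne-b$. By the classification of Bowler and Su \cite{BS21}, this means that
there are a totally ordered abelian group $\Gamma$ and a surjective
homomorphism $\nu:H^\times\to\Gamma$ with the following two properties.
\begin{itemize}
\item The \emph{residue hyperfield} $R=\ker\nu\cup\{0\}$ is $\KK$, $\Sg$, or a
field.
\item A sum with a nonzero term is null if and only if its terms of largest
$\nu$-value, divided by one of them, form a null sum in $R$.
\end{itemize}
We put $\nu(0)=-\infty$. Besides $\KK$, $\Sg$ and fields, the main examples are
the tropical hyperfield $\TT$, with $R=\KK$ and $\Gamma=\RR$, and the real
tropical hyperfield $\TR$. The latter is $\RR$ with its ordinary
multiplication, $\nu=\log|\cdot|$ and $R=\Sg$.

Let $E$ be a finite set, and let $\varphi:E^r\to H$ and $\psi:E^s\to H$ be
alternating functions with $r\le s$. For $x\in E^r$, $y\in E^s$ and
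$J=\{j_1<\cdots<j_k\}\subseteq\{1,\ldots,s\}$ with $k\le r$, put
$x^J=(y_{j_1},\ldots,y_{j_k},x_{k+1},\ldots,x_r)$, and let $y^J$ be obtained
from $y$ by replacing $y_{j_l}$ with $x_l$ for each $l$.
The single exchange property reads:
\begin{quote}
{\bf ($H$-EXC)} \ For all $x\in E^r$ and $y\in E^s$, the sum
$\varphi(x)\psi(y)-\sum_{|J|=1}\varphi(x^J)\psi(y^J)$ is null.
\end{quote}
A nonzero alternating function $\varphi$ such that $(\varphi,\varphi)$
satisfies ($H$-EXC) is a \emph{Grassmann--Pl\"ucker function} of rank $r$, or
\emph{GP function} for short. Up to a scalar, it is a (strong) matroid over $H$
\cite{BB19}. Its support is the base family of an ordinary matroid.
Over $\KK$, $\TT$, $\Sg$ and $\TR$ we obtain, respectively, matroids, valuated
matroids, chirotopes of oriented matroids, and oriented valuated matroids.
If $\varphi$ and $\psi$ are GP functions and $(\varphi,\psi)$ satisfies
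($H$-EXC), then $\varphi$ is a \emph{quotient} of $\psi$ \cite{JL24}.
In particular, every GP function is a quotient of itself.

We consider two further properties. The first is the multiple exchange property,
which is Sylvester's relation:
\begin{quote}
{\bf ($H$-EXC$_{\rm\bf m}$)} \ For all $x\in E^r$, $y\in E^s$ and
$1\le k\le r$, the following sum is null:
\begin{equation}\label{excm}
 \varphi(x)\psi(y)-\sum_{|J|=k}\varphi(x^J)\psi(y^J).
\end{equation}
\end{quote}
The second is the alternating exchange property, which is Garnir's relation:
\begin{quote}
{\bf ($H$-EXC$_{\rm\bf a}$)} \ For all $1\le k\le r$, $s<m\le s+k$, $t\in E^m$,
$a\in E^{r-k}$ and $b\in E^{s+k-m}$, the following sum is null:
\begin{equation}\label{exca}
 \sum_{K\subseteq\{1,\ldots,m\},\ |K|=k}
 \sgn(K,\bar K)\,\varphi(t_K,a)\,\psi(t_{\bar K},b).
\end{equation}
\end{quote}
Here $\bar K$ is the complement of $K$, and $\sgn(K,\bar K)$ is the sign of the
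shuffle. For ordinary matroids and $\varphi=\psi$, these properties go back to
\cite{Bry73,Gre73,Woo74} and \cite{Gre74}. The valuated result from which we
start is the following.

\begin{theorem}[Murota \cite{Mur17}]\label{THmurota}
Let $f:2^N\to\RR\cup\{-\infty\}$ be M$^{\natural}$-concave, let $X$ and $Y$ have
finite values, and let $I\subseteq X\setminus Y$. Then some
$J\subseteq Y\setminus X$ with $|J|\le|I|$ satisfies
$f(X)+f(Y)\le f((X\setminus I)\cup J)+f((Y\setminus J)\cup I)$.
\end{theorem}

Our main result is as follows.

\begin{theorem}\label{THmain}
Let $H$ be a stringent hyperfield, and let $\varphi$ and $\psi$ be GP functions
over $H$ such that $\varphi$ is a quotient of $\psi$.
Then $(\varphi,\psi)$ satisfies {\rm($H$-EXC$_{\rm m}$)} and
{\rm($H$-EXC$_{\rm a}$)}.
\end{theorem}
\begin{proof}
See Sections~\ref{SCproof} and \ref{SCsign}.
\end{proof}

Theorem~\ref{THmurota} is recovered by taking $H=\TT$ and letting
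$\varphi=\psi$ be the valuated matroid associated with $f$ in
\cite[Section 4]{Mur17}. The statement for pairs cannot be reduced to the case
$\varphi=\psi$ by factoring the quotient into an extension and a contraction,
because such a factorization need not exist over $\Sg$ \cite{Wu18} or over
$\TT$ \cite{Eur26}.

For signs, Theorem~\ref{THmain} takes the following form. Part (2) is a signed
version of the partition exchange theorem of Greene and Magnanti \cite{GM75}.

\begin{corollary}\label{COsign}
Let $\varphi:E^r\to\RR$ be a chirotope or, more generally, a GP function over
$\TR$. Let $x$ and $y$ be ordered bases.

{\rm(1)} For every $k\le r$ there is a set $J$ of size $k$ with
\[
 \frac{\varphi(x^J)\,\varphi(y^J)}{\varphi(x)\,\varphi(y)}\ge1 .
\]

{\rm(2)} For every partition $I_1,\ldots,I_m$ of $\{1,\ldots,r\}$ there is a
permutation $\pi$ with
\[
 \sgn(\pi)\,
 \frac{\varphi(x^{(1)})\cdots\varphi(x^{(m)})}{\varphi(x)^{m-1}\,\varphi(y)}\ge1,
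\]
where $x^{(l)}$ is obtained from $x$ by replacing $x_i$ with $y_{\pi(i)}$ for
all $i\in I_l$.
\end{corollary}
\begin{proof}
(1) Both signs occur among the terms of largest absolute value in \eqref{excm}.
Take such a term whose sign is opposite to that of $\varphi(x)\varphi(y)$.

(2) Apply (1) for the position sets $I_1,\ldots,I_m$ in turn, each time to the
original $x$ and the current second base. An entry $x_i$ already moved into the
second base is never selected again, as it would then occur twice in the first
base. At the end the second base is a rearrangement of $x$, with value
$\sgn(\pi)\varphi(x)$. Now multiply the $m$ inequalities.
\end{proof}

\section{Proof of Theorem~\ref{THmain}}
\label{SCproof}

Throughout this section $H$ is stringent.
Section~\ref{SCpair} reformulates the two exchange properties as statements on
Cauchy--Binet sums. Section~\ref{SCres} describes the passage to the residue
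hyperfield, and Section~\ref{SCcommon} proves the statement needed for
($H$-EXC$_{\rm a}$). Sections~\ref{SCchain} and \ref{SCeval} treat
($H$-EXC$_{\rm m}$), except for the case $R=\Sg$ of
Proposition~\ref{PRchain}.

\subsection{Translation to Cauchy--Binet sums}
\label{SCpair}

Let $\varphi$ be a GP function of rank $k$ on $E$. Its \emph{cocircuits} are the
nonzero multiples of the nonzero functions $\varphi(\cdot,a)$ with
$a\in E^{k-1}$. A function $u:E\to H$ is a \emph{vector} of $\varphi$ if
$\sum_e u(e)c(e)$ is null for every cocircuit $c$. It is a \emph{covector} of
$\varphi$ if
\[
 \sum_{j=0}^k(-1)^j\,u(t_j)\,\varphi(t_0,\ldots,\widehat{t_j},\ldots,t_k)
\]
is null for every $t\in E^{k+1}$. Two GP functions are \emph{orthogonal} if the
cocircuits of one are vectors of the other; this relation is symmetric.

We use the following basic facts \cite{BB19}. Fix an order of $E$. The
\emph{dual} $\varphi^*(z)=\sgn(z,z')\varphi(z')$, where $z'$ lists the
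complement of $z$, is a GP function, and dualizing interchanges vectors and
covectors. The \emph{circuits} of $\varphi$ are the cocircuits of $\varphi^*$.
Property ($H$-EXC) says that the cocircuits of $\varphi$ are covectors of
$\psi$, that is, $\varphi$ is orthogonal to $\psi^*$. It is preserved under
pulling back along any map $E'\to E$. Fixing some arguments of a GP function,
or pulling it back, gives a GP function or zero.

For $\varphi$ and $\psi$ of the same rank $k$ and $Q\subseteq E$, consider the
formal sum
\[
 \langle\varphi,\psi\rangle_Q=\sum_{Z\subseteq Q,\ |Z|=k}\varphi(Z)\psi(Z).
\]
Each term is independent of the order in which $Z$ is listed.

\begin{theorem}\label{THcommon}
Let $\varphi$ and $\psi$ be GP functions of rank $k$ on $Q$ over a stringent
hyperfield. If some nonzero covector of $\varphi$ is a vector of $\psi$, then
$\langle\varphi,\psi\rangle_Q$ is null.
\end{theorem}

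\begin{theorem}\label{THorth}
Let $\varphi$ and $\psi$ be orthogonal GP functions of rank $k\ge1$ over a
stringent hyperfield, on a disjoint union $X\cup Q$ with $|X|=k$. Then
\begin{equation}\label{orthsum}
 \langle\varphi,\psi\rangle_Q-(-1)^k\varphi(X)\psi(X)
\end{equation}
is null.
\end{theorem}

\begin{proof}[Derivation of Theorem~\ref{THmain}]
For ($H$-EXC$_{\rm m}$), let $X=\{\xi_1,\ldots,\xi_k\}$ and
$Q=\{\eta_1,\ldots,\eta_s\}$ consist of new symbols, ordered as written with
$X$ first. Map $\xi_l\mapsto x_l$ and $\eta_j\mapsto y_j$.
Let $\Phi$ be the pullback of $\varphi(\cdot,x_{k+1},\ldots,x_r)$, and let
$\Psi$ be the dual of the pullback of $\psi$. If either is zero, all terms of
\eqref{excm} vanish. Otherwise they are orthogonal GP functions of rank $k$,
and
\[
 \Phi(X)\Psi(X)=\varphi(x)\psi(y),\qquad
 \Phi(\eta_J)\Psi(\eta_J)=(-1)^k\varphi(x^J)\psi(y^J).
\]
The sign in the second equation comes from $k$ transpositions.
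Thus Theorem~\ref{THorth} shows that \eqref{excm} is null.

For ($H$-EXC$_{\rm a}$), we may add parallel copies and assume that the entries
of $t$ are distinct. They form a set $T$ of size $m>s$, which contains the
support of a circuit $u$ of $\psi$. As $\varphi$ and $\psi$ are both orthogonal
to $\psi^*$, the circuit $u$ is a vector of both. Let $\Phi$ and $\Psi$ be the
restrictions of $\varphi(\cdot,a)$ and $\psi(\cdot,b)$ to $T$; we may assume
that neither is zero. Then $u|_T$ is a vector of $\Phi$ and a covector of
$\Psi^*$. The sum \eqref{exca} equals $\langle\Psi^*,\Phi\rangle_T$, which is
null by Theorem~\ref{THcommon}.
\end{proof}

\subsection{Residues}
\label{SCres}

For $h\in H$ with $\nu(h)\le0$, put $\res h=h\in R$ if $\nu(h)=0$, and
$\res h=0$ otherwise. This map is multiplicative. Suppose that all terms of a
sum satisfy $\nu\le0$. If the sum is null, so is its residue, and the converse
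holds when some term has $\nu=0$. In particular, the residue of a GP function
with $\max\nu=0$ is a GP function over $R$. Residue matroids are also the main
tool in \cite{BP19}.

To \emph{rescale} a pair $(\varphi,\psi)$ by $(h_e)$, with $h_e\in H^\times$, is
to multiply $\varphi(Z)$ by $\prod_{e\in Z}h_e$ and to divide $\psi(Z)$ by the
same product. This preserves orthogonality and every product
$\varphi(Z)\psi(Z)$. If $u$ is a covector of $\varphi$ and a vector of $\psi$,
then $(h_eu(e))$ has the same property for the rescaled pair.

We use the duality theorem in the following form.

\begin{theorem}[Weight splitting \cite{Mur96}]\label{THsplit}
Let $\omega_1$ and $\omega_2$ be valuated matroids on $Q$, with values in a
totally ordered abelian group $\Gamma$, that have a common base. Then there are
$p\in\Gamma^Q$ and a common base that maximizes both $\omega_1(Z)+p(Z)$ and
$\omega_2(Z)-p(Z)$.
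\end{theorem}

Hence, if $\varphi$ and $\psi$ have a common base in $Q$, we may rescale them on
$Q$ so that
\begin{equation}\label{split}
 \max_{Z\subseteq Q}\nu(\varphi(Z)\psi(Z))
 =\max_{Z\subseteq Q}\nu(\varphi(Z))+\max_{Z\subseteq Q}\nu(\psi(Z)).
\end{equation}

\subsection{Covectors that are vectors}
\label{SCcommon}

Let $f$ and $g$ be GP functions over $\KK$ or $\Sg$ with a common base $Z$.
Write $Z[z\to e]$ for the tuple $Z$ with $z$ replaced by $e$. The
\emph{exchange graph} at $Z$ has, for $z\in Z$ and $e\notin Z$, an arc $z\to e$
if $f(Z[z\to e])\ne0$, and an arc $e\to z$ if $g(Z[z\to e])\ne0$.
Let $z_1\to e_1\to z_2\to\cdots\to e_m\to z_{m+1}=z_1$ be a shortest directed
cycle. Then
\begin{equation}\label{cycle}
\begin{aligned}
 \frac{f(Z[z_l\to e_l\text{ for all }l])}{f(Z)}
   &=\prod_{l}\frac{f(Z[z_l\to e_l])}{f(Z)},\\
 \frac{g(Z[z_{l+1}\to e_l\text{ for all }l])}{g(Z)}
   &=\prod_{l}\frac{g(Z[z_{l+1}\to e_l])}{g(Z)}.
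\end{aligned}
\end{equation}
Indeed, the cycle has no chord, so each $e_j$ with $j\ne l$ lies in the
hyperplane of $f$ spanned by $Z-z_l$. The other replacements therefore do not
change this hyperplane, and cocircuits with equal supports are proportional.
The argument for $g$ is the same.

\begin{lemma}\label{LMorder}
Let $Z$ be the only common base of two matroids $f$ and $g$ on $Q$. Then $Q$ has
a linear order in which
\begin{itemize}
\item the least element of every cocircuit of $f$ lies in $Z$;
\item the greatest elements of the cocircuits of $g$ are exactly the elements of
$Z$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{cycle} the exchange graph is acyclic. Order $Q$ so that all arcs go
upward. Each $e\notin Z$ is the greatest element of its fundamental circuit in
$f$, and the least element of its fundamental circuit in $g$. A circuit and a
cocircuit never meet in exactly one element. So $e$ is neither least in a
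cocircuit of $f$ nor greatest in a cocircuit of $g$. Finally, each $z\in Z$ is
greatest in its fundamental cocircuit in $g$.
\end{proof}

For chirotopes we use the following standard facts \cite[Chapter 3]{BLSWZ}.
Covectors are the compositions of cocircuits, vectors are closed under
composition, and every vector is orthogonal to every covector.
Covectors satisfy \emph{elimination}: if $v(e_0)=-v'(e_0)\ne0$, then some
covector $v''$ vanishes at $e_0$ and agrees with the composition $v\circ v'$
wherever $v$ and $v'$ do not have opposite signs.
The covectors of a deletion are the restrictions of covectors. The covectors of
a contraction come from the covectors that vanish on the contracted set.
Dual statements hold for vectors.

The next lemma is an oriented matroid form of the fact that $P_0$-matrices are
semimonotone \cite{CPS92}. For related results see \cite{Tod84} and, in the
realizable case, \cite{MFR16}.

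\begin{lemma}\label{LMboth}
Let $f$ and $g$ be chirotopes on $Q$ with a common base. If a nonzero sign
vector $s$ is a covector of $f$ and a vector of $g$, then $f(Z)g(Z)$ takes both
values $1$ and $-1$.
\end{lemma}
\begin{proof}
We use induction on $|Q|$. Fix a common base $Z$ and put $N=Q\setminus Z$.
Both sets are nonempty because $s\ne0$.
If $s(e)=0$ for some $e$, we contract $e$ in both chirotopes when $e\in Z$,
delete it when $e\in N$, and apply induction. So we may assume that $s$ has full
support and, after reorienting both chirotopes, that $s$ is positive everywhere.

Suppose that some covector $u$ of $f$ is nonnegative on $N$ and has a negative
entry. Choose $u$ with the fewest negative entries, and eliminate one of them
between $u$ and $s$. The result is positive on $N$, has a zero entry, and by
minimality has no negative entry. Its zero set $Y$ is thus a nonempty subset of
$Z$. After contracting $Y$, the positive sign vector is still a covector of $f$
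and a vector of $g$, and induction applies.
Dually, suppose that some vector of $g$ is nonnegative on $Z$ and has a negative
entry. Then we can delete a nonempty subset of $N$ and apply induction.

We may therefore assume that covectors of $f$ that are nonnegative on $N$, and
vectors of $g$ that are nonnegative on $Z$, are nonnegative everywhere.
In particular, no nonzero covector of $f$ vanishes on $N$, and no nonzero vector
of $g$ vanishes on $Z$. So $N$ is spanning in $f$ and independent in $g$, which
makes it a common base. Applying the assumption to the fundamental cocircuits of
$f$ and the fundamental circuits of $g$ at $N$, we get
\[
 f(N[n\to z])f(N)\ge0,\qquad g(N[n\to z])g(N)\le0\qquad(n\in N,\ z\in Z).
\]
Since $Z$ is a common base disjoint from $N$, every vertex of the exchange graph
at $N$ has an outgoing arc. Take a shortest directed cycle, of length $2m$.
The two ratios in \eqref{cycle}, formed at $N$, equal $1$ and $(-1)^m$, and the
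two tuples differ by a cyclic permutation of sign $(-1)^{m-1}$. Hence the value
of $fg$ at the new common base is $-f(N)g(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THcommon}]
Let $u$ be the given covector. If there is no common base, all terms vanish.
Otherwise rescale to obtain \eqref{split}, and normalize each of $\varphi$,
$\psi$ and $u$ to have $\max\nu=0$. The residues $f=\res\varphi$ and
$g=\res\psi$ have a common base, and $\res u$ is a nonzero covector of $f$ and a
vector of $g$. It suffices to show that $\langle f,g\rangle_Q$ is null over $R$.

If $R$ is a field, the Cauchy--Binet formula identifies this sum, up to a
scalar, with the determinant of the pairing between the two spaces of covectors.
The pairing is singular, so the sum is zero.
If $R=\Sg$, apply Lemma~\ref{LMboth}.
If $R=\KK$, suppose that the common base $Z$ is unique, and order $Q$ as in
Lemma~\ref{LMorder}. The support of $\res u$ is a union of cocircuits of $f$, so
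its least element $z$ lies in $Z$. A cocircuit of $g$ with greatest element $z$
meets this support only in $z$. This is impossible for a vector of $g$.
\end{proof}

\subsection{Two chains of quotients}
\label{SCchain}

We turn to Theorem~\ref{THorth}. Suppose first that $\varphi(X)=0$.
Then some cocircuit $u$ of $\varphi$ vanishes on $X$. Unless one of
$\varphi|_Q$ and $\psi|_Q$ is zero, $u|_Q$ is a nonzero covector of $\varphi|_Q$
and a vector of $\psi|_Q$. So \eqref{orthsum} is null by
Theorem~\ref{THcommon}. The case $\psi(X)=0$ is symmetric.

From now on $X=(x_1,\ldots,x_k)$ is a common base. For $0\le i\le k$ define
functions on tuples from $Q$ by
\begin{align*}
 \varphi_i(z_1,\ldots,z_i)&=\varphi(z_1,\ldots,z_i,x_{i+1},\ldots,x_k),\\
 \psi_i(z_{i+1},\ldots,z_k)&=\psi(x_1,\ldots,x_i,z_{i+1},\ldots,z_k).
\end{align*}
Thus $\varphi_k=\varphi|_Q$ and $\psi_0=\psi|_Q$, while $\varphi_0=\varphi(X)$
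and $\psi_k=\psi(X)$ are constants. Put $a_i=\max\nu(\varphi_i)$ and
$b_i=\max\nu(\psi_i)$. By orthogonality, the sum
\begin{equation}\label{link}
 \sum_{e\in Q+x_i}\varphi(c,e,x_{i+1},\ldots,x_k)\,
                   \psi(x_1,\ldots,x_{i-1},e,d)
\end{equation}
is null for all tuples $c$ and $d$ of lengths $i-1$ and $k-i$; the terms with
$e\in X-x_i$ vanish. The following lemma plays the role of the submodularity
inequality in \cite[Section 3]{Mur17}.

\begin{lemma}\label{LMmono}
All $a_i$ and $b_i$ are finite, and $a_{i-1}+b_i\le a_i+b_{i-1}$ for
$1\le i\le k$. In particular, $a_0+b_k\le a_k+b_0$.
\end{lemma}
\begin{proof}
If $\varphi_{i-1}(c)\ne0$, take $d=(x_{i+1},\ldots,x_k)$ in \eqref{link}.
The term for $x_i$ is nonzero, so some other term is nonzero, and
$\varphi_i\ne0$. By induction all $a_i$ are finite, and symmetrically so are all
$b_i$. Now choose $c$ and $d$ attaining $a_{i-1}$ and $b_i$. The term for $x_i$
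has value $a_{i-1}+b_i$. Some other term has at least this value, and every
other term has value at most $a_i+b_{i-1}$.
\end{proof}

The set $Q$ contains a common base. We recall the argument, which is essentially
that of \cite{Woo74}. Regard the two underlying matroids as orthogonal GP
functions over $\TT$ with trivial values, and rescale them by the characteristic
vector of a set $T\subseteq Q$. Lemma~\ref{LMmono} then gives
$\operatorname{rk}_\varphi(T)+\operatorname{rk}_\psi(Q\setminus T)\ge k$, and
Edmonds' matroid intersection theorem \cite[Chapter 41]{Sch03} applies.

We may consequently rescale on $Q$ so that \eqref{split} holds, and we take
$a_i$ and $b_i$ for the rescaled pair. Choose $A_i,B_i\in H^\times$ with
$\nu(A_i)=a_i$ and $\nu(B_i)=b_i$, and put
\[
 f_i=\res(\varphi_i/A_i),\qquad g_i=\res(\psi_i/B_i),\qquad
 \theta_i=\res\frac{A_{i-1}B_i}{A_iB_{i-1}} .
\]
The element $\theta_i\in R$ is defined by Lemma~\ref{LMmono}, and it may be
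zero. With a new element $*$, define alternating functions $F_i$ of rank $i$ and
$G_i$ of rank $k-i+1$ on $Q+*$ by
\begin{equation}\label{FG}
 F_i|_Q=f_i,\quad F_i(\cdot,*)=f_{i-1},\qquad
 G_i|_Q=g_{i-1},\quad G_i(*,\cdot)=g_i .
\end{equation}
These data have the following properties.
\begin{quote}
{\bf (C1)} \ All $f_i$, $g_i$, $F_i$ and $G_i$ are GP functions over $R$.

{\bf (C2)} \ For all cocircuits $u$ of $F_i$ and $v$ of $G_i$, the sum
$\sum_{e\in Q}u(e)v(e)+\theta_i\,u(*)v(*)$ is null.
\end{quote}
To see this, identify $*$ with $x_i$. Then $F_i$ is the residue of
$\varphi(\cdot,x_{i+1},\ldots,x_k)/A_i$ on $Q+x_i$, after the element $x_i$ is
scaled by $A_i/A_{i-1}$. Likewise $G_i$ is the residue of
$\psi(x_1,\ldots,x_{i-1},\cdot)/B_{i-1}$, after $x_i$ is scaled by
$B_{i-1}/B_i$. This gives (C1), and (C2) is the residue of \eqref{link} after
division by a common factor.

\begin{proposition}\label{PRchain}
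Let $R$ be $\KK$, $\Sg$ or a field. Suppose that $f_i$, $g_i$ and $\theta_i$
satisfy {\rm(C1)} and {\rm(C2)}, and that $f_k$ and $g_0$ have a common base.
Then
\begin{equation}\label{chainsum}
 \langle f_k,g_0\rangle_Q-(-1)^k\,\theta_1\cdots\theta_k\,f_0\,g_k
\end{equation}
is null.
\end{proposition}

This proposition implies Theorem~\ref{THorth}. Indeed, divide \eqref{orthsum} by
$A_kB_0$. By Lemma~\ref{LMmono} all terms then have $\nu\le0$. By \eqref{split}
some term of $\langle\varphi,\psi\rangle_Q$ has $\nu=0$, so $f_k$ and $g_0$ have
a common base. The product of the ratios defining the $\theta_i$ is
$A_0B_k/(A_kB_0)$. Hence the residue of the divided sum is exactly
\eqref{chainsum}.

\subsection{Evaluation over a field and over $\KK$}
\label{SCeval}

Let $R$ be a field. The functions $F_i$ and $G_i$ are Pl\"ucker coordinates of
the subspaces of $R^{Q+*}$ spanned by their cocircuits. Choose $(u_i,1)$ in the
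first subspace and $(v_i,1)$ in the second, where the last coordinate is that of
$*$. By \eqref{FG} and induction,
\[
 f_i=f_0\,u_1\wedge\cdots\wedge u_i,\qquad
 g_{i-1}=g_k\,v_i\wedge\cdots\wedge v_k ,
\]
and $(v_j,0)$ lies in the subspace of $G_i$ for $j>i$. So (C2) shows that the
matrix of inner products of the $u_i$ with the $v_j$ is triangular, with
diagonal entries $-\theta_i$. By the Cauchy--Binet formula, \eqref{chainsum} is
zero.

Let $R=\KK$. The sum \eqref{chainsum} can fail to be null only if $f_k$ and
$g_0$ have a unique common base $Z$ and some $\theta_i$ is zero.
Assume this, and order $Q$ as in Lemma~\ref{LMorder}.
By \eqref{FG}, each cocircuit of $f_i$ is a union of cocircuits of $f_k$, so its
least element lies in $Z$. At least $i$ different elements arise in this way,
namely those of the lexicographically first base of $f_i$.
Similarly, at least $k-i+1$ elements of $Z$ are greatest elements of cocircuits
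of $g_{i-1}$. Since $|Z|=k$, some $z$ is least in a cocircuit of $f_i$ and
greatest in a cocircuit of $g_{i-1}$. These two cocircuits meet only in $z$,
contrary to (C2) with $\theta_i=0$.

\section{Proof of Proposition~\ref{PRchain} for signs}
\label{SCsign}

Let $R=\Sg$. If $f_kg_0$ takes both signs, there is nothing to prove.
Otherwise we construct a correspondence between the covector spheres of $f_k$
and $g_0$, and compute its degree in two ways. A common base gives the sign of
the terms of $\langle f_k,g_0\rangle_Q$, and the two chains give
$(-1)^k\theta_1\cdots\theta_kf_0g_k$.

\subsection{Covector spheres}
\label{SCsphere}

For a chirotope $f$ of rank $k$, let $L(f)$ be the set of its nonzero covectors.
Write $u\le u'$ if $u'$ agrees with $u$ on $\supp u$, and write $uv$ for the
componentwise product. We identify a poset with its order complex and use
reduced homology with integer coefficients. The following facts belong to the
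topological representation theory of Folkman and Lawrence; see
\cite[Section 4.3]{BLSWZ}.
\begin{quote}
{\bf (T1)} \ $L(f)$ is a sphere of dimension $k-1$. In a maximal chain
$u_1<\cdots<u_k$, the zero set of $u_j$ is a flat of rank $k-j$.

{\bf (T2)} \ Let $u$ be a sign vector. If the set $\{v\in L(f)\mid uv\ge0\}$
contains some $v$ with $uv\ne0$, then it is a ball, and hence contractible.
\end{quote}

The chirotope orients this sphere in a standard way, which we make explicit.
For a maximal chain $c=(u_1<\cdots<u_k)$, put $u_0=0$, choose
$e_j\in\supp u_j\setminus\supp u_{j-1}$, and define
\[
 \varepsilon(c)=f(e_1,\ldots,e_k)\prod_{j=1}^k u_j(e_j),\qquad
 [f]=\sum_c\varepsilon(c)\,c .
\]
In rank $0$, $[f]$ is the constant $f$ times the empty chain.

\begin{lemma}\label{LMcycle}
The sign $\varepsilon(c)$ is nonzero and independent of the choices, and $[f]$
is a cycle generating $\tilde H_{k-1}(L(f))$.
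\end{lemma}
\begin{proof}
Let $S_j$ be the zero set of $u_j$. Then $e_{j+1},\ldots,e_k$ is a basis of
$S_j$, so $\varepsilon(c)\ne0$. As a function of its $j$th argument,
$f(e_1,\ldots,e_k)$ is a cocircuit that vanishes on $S_j$. Since $S_j$ is a
hyperplane of $S_{j-1}$, this cocircuit agrees on $S_{j-1}$ with $u_j$ or with
$-u_j$. This proves the independence.

A maximal chain with $u_j$ omitted has exactly one other completion $u_j'$, with
zero set $S_j'$. We show that the two chains have opposite signs. If $j=k$, then
$u_k(e_k)=-u_k'(e_k)$. If $j<k$, then $S_j\ne S_j'$, because both covectors lie
below $u_{j+1}$, and hence $S_j\cap S_j'=S_{j+1}$. Choose
$e\in S_j'\setminus S_{j+1}$ and $e'\in S_j\setminus S_{j+1}$. We may take
$(e_j,e_{j+1})=(e,e')$ for the first chain and $(e',e)$ for the second.
The products of covector entries agree, while $f$ changes sign.
Thus $[f]$ is a cycle. It is a generator by (T1).
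\end{proof}

\subsection{Labelings and their degrees}
\label{SClabel}

A \emph{labeling} of a poset is a map $\lambda$ to $\{\pm1,\ldots,\pm k\}$ that
never gives opposite labels to comparable elements. It is a simplicial map to
the boundary of the $k$-dimensional cross-polytope. For a $(k-1)$-cycle
$\omega$, let $\deg(\lambda,\omega)$ be the coefficient of the simplex
$[1,\ldots,k]$ in $\lambda(\omega)$. It depends only on the homology class of
$\omega$. Two labelings $\lambda$ and $\lambda'$ are \emph{compatible} if
$\lambda(p)\ne-\lambda'(p')$ whenever $p$ and $p'$ are comparable or equal.
Compatible labelings are contiguous simplicial maps, so they have the same
degree on every cycle.

An ordered base $Z=(z_1,\ldots,z_k)$ of $f$ defines a labeling
$\lambda_Z(u)=u(z_j)\,j$ of $L(f)$, where $j$ is the largest index with
$u(z_j)\ne0$. We have
\begin{equation}\label{degbase}
 \deg(\lambda_Z,[f])=f(Z).
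\end{equation}
Indeed, $|\lambda_Z|$ is nondecreasing along chains. In a chain mapped onto
$[1,\ldots,k]$, therefore, $u_j$ is positive at $z_j$ and its zero set is spanned
by $z_{j+1},\ldots,z_k$. These conditions determine $u_1,\ldots,u_k$
successively. So there is exactly one such chain, and its sign is $f(Z)$.

The next lemma is the hemisphere count familiar from the lemmas of Tucker and Ky
Fan \cite{Fan52}.

\begin{lemma}\label{LMhemi}
Let $F$ be a chirotope of rank $i\ge1$ on $Q+*$ such that $f=F|_Q$ and
$f'=F(\cdot,*)$ are nonzero. Let $\theta\in\Sg$, and let $\lambda$ be a labeling
of $L(f)$ by $\pm1,\ldots,\pm i$. Suppose that, for $w\in L(F)$ and $s=\pm1$,
\begin{equation}\label{hemihyp}
 \lambda(w|_Q)=s\,i\quad\Longrightarrow\quad\theta\,w(*)=s .
\end{equation}
Then $\lambda$ does not take the values $\pm i$ on $L(f')\subseteq L(f)$, and
\[
 \deg(\lambda,[f])=\theta\,\deg(\lambda,[f']).
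\]
\end{lemma}
\begin{proof}
The first assertion follows from \eqref{hemihyp} with $w(*)=0$.
If $\theta=0$, the labels $\pm i$ do not occur at all, and both sides are zero.
If $\theta=-1$, reorienting $*$ replaces $f'$ by $-f'$ and $\theta$ by $1$.
So assume $\theta=1$.

Restriction to $Q$ is an order-preserving map $\rho:L(F)\to L(f)$.
Applying \eqref{degbase} to a base contained in $Q$ shows that $\rho[F]=[f]$.
Let $h$ be the part of $[F]$ formed by the chains whose top element is positive
at $*$. The elements of these chains are nonnegative at $*$, and those of the
remaining chains are nonpositive at $*$. Since $[F]$ is a cycle, $\partial h$ is
supported on chains that vanish at $*$, that is, on maximal chains of $L(f')$.
Each of these extends to exactly one chain of $h$. Computing its sign with
$e_i=*$ gives
\begin{equation}\label{bdry}
 \partial h=(-1)^{i-1}[f'] .
\end{equation}
By \eqref{hemihyp}, the label $i$ does not occur in $[F]-h$. Hence
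$[1,\ldots,i]$ has coefficient $\deg(\lambda,[f])$ in $\lambda\rho(h)$.
Also by \eqref{hemihyp}, the label $-i$ does not occur in $h$. Hence
$[1,\ldots,i-1]$ has coefficient $(-1)^{i-1}\deg(\lambda,[f])$ in
$\partial\lambda\rho(h)$. Comparison with \eqref{bdry} completes the proof.
\end{proof}

The lemma remains valid if $f'=F(*,\cdot)$ and the distinguished label is listed
first rather than last, since each change contributes a factor $(-1)^{i-1}$.

\subsection{Evaluation of the degree}
\label{SCdegree}

Assume that all nonzero terms of $\langle f_k,g_0\rangle_Q$ have the same sign.
By \eqref{FG},
\[
 \emptyset=L(f_0)\subseteq\cdots\subseteq L(f_k),\qquad
 L(g_0)\supseteq\cdots\supseteq L(g_k)=\emptyset .
\]
Condition (C2) extends from cocircuits to all covectors of $F_i$ and $G_i$.
For $\theta_i\ne0$, it says that $F_i$ and $G_i$ are orthogonal after a possible
reorientation of $*$ in one of them. For $\theta_i=0$, it implies that $f_i$ and
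$g_{i-1}$ are orthogonal. In both cases the extension follows from the
orthogonality of vectors and covectors.

We first label $L(g_0)$. For $v\in L(g_{j-1})\setminus L(g_j)$, choose a
covector $(v,s)$ of $G_j$. Necessarily $s\ne0$, and we put $\beta(v)=s\,j$.
Suppose that $v\le v'$ both lie in $L(g_{j-1})\setminus L(g_j)$ and have
extensions with opposite signs at $*$. Eliminating $*$ would give the covector
$(v',0)$, so that $v'\in L(g_j)$, a contradiction. Thus $\beta$ is well defined
and is a labeling. Applying Lemma~\ref{LMhemi} with $\theta=1$ to
$G_1,\ldots,G_k$, with the distinguished label listed first, we obtain
\begin{equation}\label{degbeta}
 \deg(\beta,[g_0])=g_k .
\end{equation}

Next we label $L(f_k)$. Say that $v\in L(g_0)$ \emph{detects} $u\in L(f_k)$ if
$uv\ge0$ and $uv\ne0$. By Lemma~\ref{LMboth}, no $u\in L(f_k)$ is a vector of
$g_0$, so every $u$ is detected by some $v$. Choose such a $v$ with $|\beta(v)|$
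as large as possible, and put $\gamma(u)=\beta(v)$.

\begin{lemma}\label{LMgamma}
If $u\in L(f_k)$, $v'\in L(g_0)$ and $uv'\ge0$, then $\gamma(u)\ne-\beta(v')$.
The map $\gamma$ is a labeling, and
\begin{equation}\label{deggamma}
 \deg(\gamma,[f_k])=(-1)^k\,\theta_1\cdots\theta_k\,f_0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $v$ be the covector chosen for $u$, with $\beta(v)=s\,j$, and suppose that
$\beta(v')=-s\,j$. Eliminate $*$ between the covectors $(v,s)$ and $(v',-s)$ of
$G_j$. Since $uv\ge0$ and $uv'\ge0$, the covectors $v$ and $v'$ have no opposite
signs on $\supp u$. The result $v''$ therefore agrees with $v\circ v'$ on
$\supp u$, and so it detects $u$. But $v''\in L(g_j)$, so $|\beta(v'')|>j$,
contrary to the choice of $v$. This proves the first assertion.

If $u\le u'$ and $v'$ is the covector chosen for $u'$, then $uv'\ge0$.
Hence $\gamma(u)\ne-\gamma(u')$, and $\gamma$ is a labeling.

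Let $w\in L(F_i)$ and $u=w|_Q$. For $v\in L(g_i)$, condition (C2) applied to $w$
and $(v,0)$ shows that $v$ does not detect $u$. Hence $|\gamma|\le i$ on
$L(f_i)$. If $\gamma(u)=s\,i$, then $u$ is detected by some $v$ such that
$(v,s)$ is a covector of $G_i$. In (C2) the terms from $Q$ are then nonnegative
and not all zero, which forces $\theta_i\,w(*)\,s=-1$. So \eqref{hemihyp} holds
with $\theta=-\theta_i$, and Lemma~\ref{LMhemi} gives
\[
 \deg(\gamma,[f_i])=-\theta_i\deg(\gamma,[f_{i-1}]).
\]
As the degree on $[f_0]$ is $f_0$, \eqref{deggamma} follows.
\end{proof}

Finally, consider the poset
\[
 W=\{(u,v)\in L(f_k)\times L(g_0)\mid uv\ge0\}
\]
with the product order, and its projections $\pi_1$ and $\pi_2$.
For $u\in L(f_k)$, the fiber $\{(u',v)\in W\mid u'\ge u\}$ retracts, by the
order-preserving and decreasing map $(u',v)\mapsto(u,v)$, onto a copy of
$\{v\in L(g_0)\mid uv\ge0\}$. This set is contractible by (T2), because $u$ is
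detected. Quillen's fiber lemma \cite{Qui78} states that a poset map is a
homotopy equivalence if the preimage of every principal upper set is
contractible. Hence $\pi_1$ is a homotopy equivalence, and there are a
$(k-1)$-cycle $\omega$ in $W$ and an integer $d$ with
\[
 \pi_1(\omega)=[f_k],\qquad \pi_2(\omega)=d\,[g_0].
\]

If $(u,v)$ and $(u',v')$ are comparable or equal in $W$, then $uv'\ge0$.
Let $Z$ be an ordered common base of $f_k$ and $g_0$. The equality
$\lambda_Z(u)=-\lambda_Z(v')$ would give a negative entry of $uv'$. So
$\lambda_Z\pi_1$ and $\lambda_Z\pi_2$ are compatible, and \eqref{degbase} yields
\[
 f_k(Z)=d\,g_0(Z).
\]
By Lemma~\ref{LMgamma}, $\gamma\pi_1$ and $\beta\pi_2$ are compatible as well,
so \eqref{degbeta} and \eqref{deggamma} yield
\[
 (-1)^k\,\theta_1\cdots\theta_k\,f_0=d\,g_k .
\]
Together these give $f_k(Z)g_0(Z)=(-1)^k\theta_1\cdots\theta_kf_0g_k$.
Both signs therefore occur in \eqref{chainsum}. This proves
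Proposition~\ref{PRchain}, and with it Theorems~\ref{THorth} and \ref{THmain}.

\section{Two counterexamples}
\label{SClimit}

The first example shows that Theorem~\ref{THmain} does not hold over all
hyperfields. The \emph{triangle hyperfield} is $\RR_{\ge0}$ with its ordinary
multiplication and $-1=1$. A sum is null if no term exceeds the ordinary sum of
the others.

\begin{proposition}\label{PRtriangle}
Over the triangle hyperfield there is a GP function $\varphi$ of rank $4$ on $8$
elements such that $(\varphi,\varphi)$ violates {\rm($H$-EXC$_{\rm m}$)}.
\end{proposition}
\begin{proof}
Let $A=\{1,2,3,4\}$ and $B=\{5,6,7,8\}$. Put $\varphi(A)=\varphi(B)=2$.
Put $\varphi=4/5$ on the twelve sets $\{1,2\}\cup Y$ and $\{3,4\}\cup Y$ with
$Y\subseteq B$ and $|Y|=2$, and $\varphi=1$ on all other $4$-sets.
For $x=(1,2,3,4)$, $y=(5,6,7,8)$ and $k=2$, the sum \eqref{excm} is not null,
because $4>6\cdot16/25$.

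A single exchange relation has the terms $\varphi(S+e)\varphi(T-e)$ for
$e\in T\setminus S$, where $|S|=3$ and $|T|=5$. If there are two terms, they are
equal. Suppose that there are at least three. Every term is at least $16/25$,
and a term involving neither $A$ nor $B$ is at most $1$, so such a term does not
exceed the sum of the others.

By symmetry it remains to consider a term involving $A$; we use only that sets
differing from $A$ or $B$ by one exchange have value $1$. Each other term has a
factor of this kind. If the given term is $\varphi(A)\varphi(B)=4$, there are
four other terms, all equal to $1$. Otherwise the given term is at most $2$.
If there are at least three other terms, their sum is at least $12/5$.
If there are only two, all their factors differ from $A$ by one exchange, so
their sum is $2$.
\end{proof}

For representable matroids, every determinant identity yields an exchange
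property, a principle used systematically in \cite{OS25}. The second example
shows that this principle fails for general matroids, already for quadratic
identities with coefficients $\pm1$. Thus Theorem~\ref{THmain} does not extend
to all quadratic identities.

\begin{proposition}\label{PRK8}
Let $E$ be the edge set of the complete graph $K_8$, and let $\mathcal E$ be the
family of $14$-edge sets in which every vertex has even degree. Every
$14\times28$ matrix $M$ over a field, with columns indexed by $E$, satisfies
\begin{equation}\label{K8}
 \sum_{U\in\mathcal E}\sgn(U,E\setminus U)\,\det M[U]\,\det M[E\setminus U]=0 .
\end{equation}
However, there is a matroid of rank $14$ on $E$ in which exactly one
$U\in\mathcal E$ has both $U$ and $E\setminus U$ as bases.
\end{proposition}
\begin{proof}
It suffices to prove \eqref{K8} over the rationals, since it is a polynomial
identity with integer coefficients. For a vertex set $S$, let $D_S$ be the
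diagonal matrix with entry $-1$ on the cut $\delta(S)$ and $1$ elsewhere.
The size of a cut is $0$, $7$, $12$, $15$ or $16$, and never $14$. So more than
$14$ diagonal entries of $D_S$ coincide. The corresponding columns of the square
matrix $\binom{MD_S}{M}$ are dependent, and Laplace expansion gives
\[
 \sum_{|U|=14}(-1)^{|U\cap\delta(S)|}\sgn(U,E\setminus U)\,
 \det M[U]\,\det M[E\setminus U]=0 .
\]
Since $|U\cap\delta(S)|\equiv\sum_{v\in S}\deg_U(v)\pmod 2$, averaging over all
$S$ gives \eqref{K8}.

Fix $A\in\mathcal E$, for instance the complement of a $7$-cycle in $K_7$.
The symmetric difference of two distinct members of $\mathcal E$ has even degrees
and even size, so it has at least four edges. Hence the $14$-sets outside
$\mathcal E\setminus\{A\}$ are the bases of a sparse paving matroid.
Both $A$ and $E\setminus A$ are bases, the latter because all its degrees are
odd. No other member of $\mathcal E$ is a base.
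\end{proof}

\begin{remark}
We do not claim that the matroid in Proposition~\ref{PRK8} is orientable, and we
leave open whether some quadratic determinant identity fails for an oriented
matroid. The degree argument also gives no polynomial-time method for finding
the set $J$ of Corollary~\ref{COsign}.
\end{remark}

\end{document}
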